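\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
{\theoremstyle{remark} \newtheorem{remark}[theorem]{Remark}}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\iopt}{\mathit{opt}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\e}{\epsilon}
\newcommand{\sg}{\sigma}
\newcommand{\down}{\downarrow}
\newcommand{\vo}{\vec{o}}

\title{Ordered $k$-Median through Convex Costs: \\
A Short Proof of an $(8+\e)$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em ordered $k$-median} problem, we choose $k$ centers among the $n$ points of a
metric space so as to minimize a weighted sum of the points' distances to the centers. The
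weights are nonnegative and are attached to ranks, with a larger distance receiving at
least as large a weight. Chakrabarty and Swamy gave an $(18+\e)$-approximation algorithm
for this problem. We give a short, self-contained proof of their theorem, with ratio $8+\e$
and the same $(n/\e)^{O(1/\e)}$ form of running time. For $\{0,1\}$ weights, we obtain
ratio $8$ in polynomial time. The proof replaces the objective by a sum of convex costs, and
shows that a pared-down version of the classical deterministic $k$-median rounding loses
nothing in such a sum once distances are divided by $8$. Our ratio does not improve on the
known $5+\e$; the contribution is the simplicity of the argument.
\end{abstract}

\section{Introduction}
An instance of {\em ordered $k$-median} consists of a metric $\{c_{ij}\}$ on a set $\D$ of
$n$ points, an integer $k$ with $1\leq k<n$, and weights $w_1\geq\dots\geq w_n\geq 0$. All
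the data are rational. Every point is a client, and may also be opened as a center. A set
$F\subseteq\D$ of centers gives client $j$ the assignment cost $c(j,F):=\min_{i\in F}c_{ij}$.
For a nonnegative vector $a$ with $n$ entries, let $a^\down_\ell$ be its $\ell$-th largest
entry, and put
$$
\cost(w;a):=\sum_{\ell=1}^n w_\ell\,a^\down_\ell .
$$
The task is to find $k$ centers whose assignment-cost vector has the least possible cost,
which we call $\iopt$. It is enough to find at most $k$ centers, since adding a center
increases no assignment cost. The problem contains $k$-median ($w=(1,\dots,1)$),
$k$-center ($w=(1,0,\dots,0)$), and the {\em $\ell$-centrum} problem ($\ell$ ones followed
by zeros).

Aouad and Segev~\cite{AouadS} approximated the problem within $O(\log n)$. Constant factors
came from Byrka, Sornat and Spoerhase~\cite{ByrkaSS}, who obtained $38+\e$, and from
Chakrabarty and Swamy~\cite{CS18}. The main theorem of~\cite{CS18} is an
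$(18+O(\e))$-approximation in time $\mathrm{poly}\bigl((n/\e)^{1/\e}\bigr)$, and that paper
also gives ratio $8.5+\e$ for $\{0,1\}$ weights. The best ratio that we know of for general
weights is $5+\e$~\cite{CS19}.

We prove the main theorem of~\cite{CS18} with $8$ in place of $18$, by a deterministic
algorithm. Section~\ref{convex} rounds the $k$-median LP when the assignment costs are a
convex function of the distances. Section~\ref{gen} reduces ordered $k$-median to this
setting. The only results we use without proof are that linear programs and minimum
spanning trees can be computed in polynomial time.

\subsection{Relationship with earlier work}
The earlier constant-factor algorithms also pass to a $k$-median LP with non-metric proxy
costs, and much of their effort goes into extracting $k$ centers from it. The ratios $18+\e$
and $5+\e$ come from a primal-dual algorithm, a search over a Lagrange multiplier, and the
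rounding of a bipoint solution~\cite{CS18,CS19}. Byrka et al.~\cite{ByrkaSS} reanalyze the
dependent rounding of Charikar and Li~\cite{CharikarL}, and Deng and Zhang~\cite{DengZ}, who
treat more general problems, use iterative rounding. We need none of these tools. We filter
the clients once, and then close the cheapest surplus centers on one side of a spanning tree.

The ingredients have the following sources. Our rounding is a shortened form of the one of
Charikar, Guha, Tardos and Shmoys~\cite{CGTS}, which builds on the filtering of Lin and
Vitter~\cite{LinV}. It is closest to the version of Chakrabarty and Negahbani~\cite{CN} for
the costs $d^p$, whose filtering rule and prices we adopt; we skip the intermediate
half-integral solution. The convex proxy cost, and the guessing of the optimal assignment
costs at geometrically spaced ranks, are from~\cite{CS19} (see also~\cite{IbrahimpurS}
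and~\cite[Section~2]{PulyassaryS}). The idea of counting monotone guesses is
from~\cite{AouadS}. Guarantees that scale the distances inside the cost function appear
in~\cite{GoelM,CS18,CS19,DengZ}.

What we add is the observation that this elementary rounding gives such a guarantee for
{\em every} nonnegative convex cost vanishing at $0$, with no loss outside the cost
function. After that, one subgradient inequality transfers the guarantee to the ordered
objective.

\section{The setting with convex assignment costs} \label{convex}
Let $h:\R_+\to\R_+$ be convex with $h(0)=0$; such a function is non-decreasing. Suppose that
a client at distance $d$ from its center pays $h(d)$. We use the standard relaxation, in
which $y_i$ is the extent to which $i$ is open and $x_{ij}$ the extent to which it serves
$j$.
\begin{equation}
\min\ \sum_{i,j}h(c_{ij})x_{ij}
\quad\text{s.t.}\quad
\sum_i x_{ij}=1\ \ \forall j,\qquad
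0\leq x_{ij}\leq y_i\ \ \forall i,j,\qquad
\sum_i y_i\leq k.
\tag{P$_h$} \label{lp}
\end{equation}
Call its optimal value $\OPT_h$. Any $k$ centers $F^*$ give a feasible integer point, so
$\OPT_h\leq\sum_j h\bigl(c(j,F^*)\bigr)$.

\begin{theorem} \label{convexthm}
Let $h:\R_+\to\R_+$ be convex with $h(0)=0$. Given the values $h(c_{ij})$ and $h(c_{ij}/2)$
as rational numbers, we can find in polynomial time a set $F$ of at most $k$ centers with
$$
\sum_j h\bigl(c(j,F)/8\bigr)\leq\OPT_h .
$$
\end{theorem}

\subsection{Proof of Theorem~\ref{convexthm}}
Let $(x,y)$ be an optimal solution to \eqref{lp}, and let $L_j:=\sum_i h(c_{ij})x_{ij}$, so
that $\sum_j L_j=\OPT_h$. We round it in two steps.

\begin{enumerate}[label=R\arabic*., topsep=0.5ex, itemsep=0.5ex]
\item {\bf Filtering.}\
Start with $R=\emptyset$ and scan the clients in non-decreasing order of $L_j$. If some $v$
already in $R$ has $h(c_{vj}/2)\leq 2L_j$, set $\sg(j)=v$ for one such $v$. Otherwise, add
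$j$ to $R$ and set $\sg(j)=j$. If $|R|\leq k$ at the end, set $X=\emptyset$ and return $F=R$.

\item {\bf Closing the surplus.}\
Let $m:=|R|-k\geq 1$. For $v\in R$, define
$$
\delta_v:=c\bigl(v,R\setminus\{v\}\bigr),\qquad
z_v:=\sum_{i:\,c_{iv}\geq\delta_v/2}x_{iv},\qquad
p_v:=|\sg^{-1}(v)|\cdot h(\delta_v/2).
$$
We call $p_v$ the {\em price} of closing $v$. Properly two-color a minimum spanning tree of
$(R,c)$, and let $A$ be a color class with the larger value of $\sum_{v\in A}z_v$. Let $X$
consist of $m$ points of $A$ of lowest price, and return the $k$ centers $F=R\setminus X$.
\end{enumerate}

\noindent{\it Analysis.}\
By the scanning order and the rule in R1, every client $j$ satisfies
\begin{equation}
L_{\sg(j)}\leq L_j \qquad\text{and}\qquad h\bigl(c_{\sg(j)j}/2\bigr)\leq 2L_j .
\label{filter}
\end{equation}
For the same reason, any two distinct $u,v\in R$ satisfy $h(c_{uv}/2)>2\max\{L_u,L_v\}$.

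\begin{lemma} \label{close}
In step R2, we have (i) $|A|\geq m$, so $X$ is well defined;
(ii) $\sum_{v\in X}p_v\leq 2\OPT_h$; and (iii) $c(v,F)\leq\delta_v$ for every $v\in X$.
\end{lemma}

\begin{proof}
For $v\in R$, the definition of $z_v$ gives $z_v\,h(\delta_v/2)\leq L_v$, while the
separation of $R$ gives $h(\delta_v/2)>2L_v$. Hence $2z_v\leq 1$. The first of these
inequalities and \eqref{filter} also give
\begin{equation}
\sum_{v\in R}z_vp_v\leq\sum_{v\in R}|\sg^{-1}(v)|\,L_v\leq\OPT_h .
\label{price}
\end{equation}
The balls $B_v:=\{i:c_{iv}<\delta_v/2\}$, for $v\in R$, are disjoint, because a common point
of $B_u$ and $B_v$ would force $c_{uv}<(\delta_u+\delta_v)/2\leq c_{uv}$. Therefore
$$
|R|-\sum_{v\in R}z_v=\sum_{v\in R}\sum_{i\in B_v}x_{iv}\leq\sum_i y_i\leq k .
$$
So $\sum_{v\in R}z_v\geq m$, and by the choice of $A$ we get $\sum_{v\in A}2z_v\geq m$. Each
term is at most $1$, which proves (i).

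Let $\theta\geq 0$ be the highest price in $X$. Since $p_v-\theta$ is nonpositive on $X$ and
nonnegative on $A\setminus X$, and $0\leq 2z_v\leq 1$, we have
$$
\sum_{v\in X}(p_v-\theta)\leq\sum_{v\in A}2z_v(p_v-\theta)\leq 2\sum_{v\in A}z_vp_v-m\theta .
$$
As $|X|=m$, part (ii) follows from \eqref{price}.

For (iii), take $v\in X$ and $u\in R\setminus\{v\}$ with $c_{uv}=\delta_v$. Let $vu'$ be the
first edge of the tree path from $v$ to $u$. Exchanging $vu'$ for $vu$ yields a spanning
tree, so $c_{vu'}\leq\delta_v$ by minimality. The point $u'$ has the other color, so it lies
in $F$.
\end{proof}

Now fix a client $j$, and let $v=\sg(j)$. Put $d_j=\delta_v$ if $v\in X$, and $d_j=0$
otherwise. By part (iii), $c(j,F)\leq c_{vj}+d_j$, that is,
$$
\frac{c(j,F)}{8}\leq\frac14\cdot\frac{c_{vj}}{2}+\frac14\cdot\frac{d_j}{2}+\frac12\cdot 0 .
$$
Convexity and \eqref{filter} give
$h\bigl(c(j,F)/8\bigr)\leq\frac12L_j+\frac14h(d_j/2)$. Summing over $j$ and using part (ii),
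we obtain
$$
\sum_j h\bigl(c(j,F)/8\bigr)\leq\frac12\OPT_h+\frac14\sum_{v\in X}p_v\leq\OPT_h .
$$
This proves Theorem~\ref{convexthm}. \qed

\section{The ordered objective} \label{gen}
We return to ordered $k$-median, with arbitrary weights $w_1\geq\dots\geq w_n\geq 0$.

\begin{theorem} \label{main}
For every $\e\in(0,1]$, there is a deterministic $(8+32\e)$-approximation algorithm for
ordered $k$-median whose running time is $(n/\e)^{O(1/\e)}$ times a polynomial in the input
size.
\end{theorem}

In particular, $\e=\frac14$ already gives ratio $16$ in a fixed polynomial time.

Let $\vo_1\geq\dots\geq\vo_n$ be the assignment costs of an optimal solution, so that
$\iopt=\sum_\ell w_\ell\vo_\ell$. An {\em envelope} is a non-increasing vector $t\in\R_+^n$
with $t_\ell\geq\vo_\ell$ for all $\ell$. Section~\ref{proxy} turns any envelope $t$ into a
solution of cost at most $8\cdot\cost(w;t)$. Section~\ref{enum} produces a short list of
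vectors that contains an envelope of cost close to $\iopt$.

\subsection{Convex proxy costs} \label{proxy}
Write $z^+:=\max\{z,0\}$ and $w_{n+1}:=0$. For a non-increasing $t\in\R_+^n$, define
$$
h_t(d):=\sum_{r=1}^n(w_r-w_{r+1})\,(d-t_r)^+ .
$$
This function is convex and nonnegative, and $h_t(0)=0$, so Theorem~\ref{convexthm} applies
to it.

\begin{lemma} \label{transfer}
If $t$ is an envelope, then the set $F$ that Theorem~\ref{convexthm} returns for $h=h_t$ has
ordered cost at most $8\cdot\cost(w;t)$.
\end{lemma}

\begin{proof}
The weight $w_\ell$ is a subgradient of $h_t$ at $t_\ell$:
\begin{equation}
w_\ell\,(d-t_\ell)\leq h_t(d)-h_t(t_\ell)\qquad\text{for all }d\geq 0 .
\label{subgrad}
\end{equation}
Indeed, the difference $(d-t_r)^+-(t_\ell-t_r)^+$ is nonnegative for $r<\ell$, where
$t_r\geq t_\ell$. It is at least $d-t_\ell$ for $r\geq\ell$, where $t_r\leq t_\ell$, and the
coefficients of these latter terms add up to $w_\ell$.

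Let $a$ be the assignment-cost vector of $F$. Summing \eqref{subgrad} over $\ell$, with
$d=a^\down_\ell/8$, gives
$$
\tfrac18\cost(w;a)-\cost(w;t)
\leq\sum_j h_t(a_j/8)-\sum_\ell h_t(t_\ell)
\leq\OPT_{h_t}-\sum_\ell h_t(\vo_\ell)\leq 0 .
$$
The second inequality uses Theorem~\ref{convexthm} and $t_\ell\geq\vo_\ell$. The third holds
because the optimal solution is feasible for the LP.
\end{proof}

\subsection{Enumerating envelopes} \label{enum}
We round both the ranks and the values of $\vo$ using powers of $q:=1+\e$. We may assume that
$1/\e$ is an integer, by decreasing $\e$ by a factor of at most $2$.

\begin{lemma}[adapted from~\cite{AouadS,CS19}] \label{list}
Within the time bound of Theorem~\ref{main}, we can list $(n/\e)^{O(1/\e)}$ non-increasing
vectors in $\R_+^n$, one of which is an envelope $t$ with $\cost(w;t)\leq(1+4\e)\iopt$.
\end{lemma}

\begin{proof}
Let $H:=\lceil\log_q(n/\e)\rceil=O\bigl(\frac1\e\log\frac n\e\bigr)$. For each distance
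$M\in\{c_{ij}\}_{i,j\in\D}$ and each sequence of integers $0\leq e_0\leq\dots\leq e_H\leq H$,
list the vector $t$ defined by
$$
t_\ell:=Mq^{-e_b},\qquad\text{where } b=\lfloor\log_q\ell\rfloor .
$$
The list has at most $n^2\binom{2H+1}{H}\leq n^24^H=(n/\e)^{O(1/\e)}$ vectors, and their
entries have bit length polynomial in $1/\e$ and the input size.

To find the envelope, extend $\vo$ and $w$ to non-increasing step functions on $(0,\infty)$:
let $f(s):=\vo_{\lceil s\rceil}$ and $g(s):=w_{\lceil s\rceil}$ for $s\leq n$, and let both
vanish for $s>n$. Take $M=\vo_1$, and let $e_b$ be the largest integer in $\{0,\dots,H\}$
with $Mq^{-e_b}\geq f(q^b)$. This integer exists and is non-decreasing in $b$, so the
resulting vector $t$ is on the list.

Consider a rank $\ell$ and $b=\lfloor\log_q\ell\rfloor$, so that $\ell/q<q^b\leq\ell$. Then
$t_\ell\geq f(q^b)\geq\vo_\ell$, so $t$ is an envelope. If $e_b<H$, then
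$t_\ell\leq qf(q^b)\leq qf(\ell/q)$ by the maximality of $e_b$. If $e_b=H$, then
$t_\ell\leq\e M/n$. Since $f$ and $g$ are non-increasing,
$$
\sum_{\ell=1}^n w_\ell f(\ell/q)\leq\int_0^\infty g(s)f(s/q)\,ds
\leq\int_0^\infty g(s/q)f(s/q)\,ds=q\cdot\iopt .
$$
Also $\sum_\ell w_\ell\cdot\e M/n\leq\e w_1\vo_1\leq\e\cdot\iopt$. Hence
$\cost(w;t)\leq(q^2+\e)\iopt\leq(1+4\e)\iopt$.
\end{proof}

\paragraph{Proof of Theorem~\ref{main}.}
Run the algorithm of Theorem~\ref{convexthm} with $h=h_t$ for every vector $t$ listed in
Lemma~\ref{list}, and keep the solution of least ordered cost. Every run opens at most $k$
centers. By Lemmas~\ref{transfer} and~\ref{list}, one of the runs has cost at most
$8(1+4\e)\iopt$. \qed

\begin{remark}[$\{0,1\}$ weights]
If $w$ consists of $\ell$ ones followed by zeros, then $h_t(d)=(d-t_\ell)^+$ depends only on
$t_\ell$. Running the algorithm with $h(d)=(d-\tau)^+$ for each of the at most $n^2$
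distances $\tau$ therefore includes the run for the envelope $t=\vo$. By
Lemma~\ref{transfer}, this is a polynomial-time $8$-approximation algorithm for the
$\ell$-centrum problem.
\end{remark}

\end{document}
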